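# RISK ESTIMATION IN HIGH DIMENSIONS WITHOUT EQUIVARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X$ have the $N(\xi,I)$ distribution in dimension $q$, with $|\xi|^2\le cq$. Beran showed that a parametric bootstrap whose center has the right length consistently estimates the risk of every regular orthogonally equivariant estimator of $\xi$ as $q\to\infty$. We ask what survives when equivariance is dropped. Call an estimator regular if displacements of $\xi$ of length $o(q^{1/2})$ change its normalized quadratic risk by $o(1)$. For measurable estimators whose loss obeys a second moment bound, we prove:

- No single center makes the ordinary bootstrap work for all regular estimators. A bootstrap that shrinks $X$ slightly toward a fixed point and resamples with small variance does work. It is consistent, uniformly in $\xi$ and in the shrinkage point, if and only if the estimator is regular.
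- When the risk is Lipschitz in $q^{-1/2}\xi$, this bootstrap has root mean squared error $O((\log\log q)^2/\log q)$.
- On that class no method, even one tailored to the estimator, can guarantee an error of smaller order than $\log\log q/\log q$.
- On the same class the coupled bootstrap, which does not shrink, cannot guarantee an error of smaller order than $(\log q)^{-1/2}$, whatever its fixed noise level.

AMS 2020 subject classification: Primary 62F40; secondary 62C20, 62J07.

Key words and phrases: Bootstrap, high dimension, regular estimator, shrinkage, minimax, noise sensitivity.

## 1. Introduction.

Suppose that $X$ has the $N(\xi,I)$ distribution on $R^q$. An estimator of $\xi$ is a Borel map $\delta:R^q\to R^q$. Its loss and risk are

$$L=q^{-1}|\delta(X)-\xi|^2,\qquad R(\xi)=E_\xi L. \tag{1.1}$$

The parametric bootstrap resamples from $N(\tilde\xi,I)$, for some center $\tilde\xi=\tilde\xi(X)$, and so estimates $R(\xi)$ by $R(\tilde\xi)$. Its behavior on the balls $B_q(c)=\{\xi:|\xi|^2\le cq\}$, as $q\to\infty$, was studied by Beran in *Stein estimation in high dimensions and the bootstrap*, cited below as [B]. Theorem 3.5 of that paper rescales $X$ to have squared length $[|X|^2-q+d]_+$, with $d$ a constant. This center gives a consistent risk estimator under two hypotheses. The first is that $\delta$ is orthogonally equivariant, so that $R$ depends only on $|\xi|$. The second, called regularity, is that the risk converges whenever $|\xi|^2/q$ does, to a value determined by the latter limit.

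Regularity has a consequence that makes no reference to symmetry:

$$R(\xi_q)-R(\xi_q')\to0\quad\text{whenever }\xi_q,\xi'_q\in B_q(c)\text{ and }|\xi_q-\xi_q'|=o(q^{1/2}). \tag{1.2}$$

Is (1.2) by itself enough to make the risk estimable? Three facts suggest that it is not.

(a) The risk may now depend on all $q$ coordinates of $\xi$, and every estimator of $\xi$ errs by order $q^{1/2}$ somewhere in the ball. So (1.2) justifies no plug-in rule.

(b) There are functions of $\xi$ that satisfy (1.2) and cannot be estimated consistently (Proposition 2.3).

(c) Condition (1.2) restricts only the mean of the loss. The loss need not concentrate, and the unbiased risk estimator of Stein (1981) can be inconsistent even when $\delta$ is smooth (Section 3.1).

Under a moment condition on the loss, the answer is nevertheless yes. Fix a shrinkage point $v$ and a small $\epsilon>0$. With $W$ an independent standard normal vector, resample by

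$$X^*=(1-\epsilon)X+\epsilon v+\sigma W,\qquad \sigma^2=1-(1-\epsilon)^2+\epsilon^4 . \tag{1.3}$$

Write $g(x)=\delta(x)-x$, and estimate the risk by the conditional mean, given $X$, of

$$L^*=1+q^{-1}\{|g(X^*)|^2+2\sigma^{-1}\langle g(X^*),W\rangle\}. \tag{1.4}$$

We call this the *shrunken bootstrap*. Unconditionally, $X^*$ is an observation from the original model at a random mean close to $\xi$, so regularity makes the bias small. The main point is that regularity also makes the variance small. A regular risk function is nearly constant under Gaussian perturbations of $\xi$. This forces the fluctuations of the loss into Hermite polynomials of high degree, which a small amount of resampling averages away.

Risk estimators based on adding a little noise go back to Breiman (1992) and Ye (1998). Efron (2004) also allows the noise to be added to a preliminary estimate. The closest method to ours is the coupled bootstrap of Oliveira, Lei and Tibshirani (2021), which builds on Tian (2020). It is unbiased, for any $\delta$, for the risk at an inflated noise level, and (1.4) adapts its device of pairing $X^*$ with the noise that produced it. Bellec and Zhang (2021) control the error of Stein's estimator through the Jacobian of $\delta$. Zhao and Candès (2022) resize the bootstrap center in generalized linear models, again to match one scalar measure of signal strength. To our knowledge, no earlier result obtains consistency, without symmetry, from continuity of the risk function and a moment bound alone.

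In fixed dimension, Beran (1997) characterized bootstrap consistency by a form of Hájek regularity, and our Corollary 2.2 is a counterpart in growing dimension. The polynomial rates of Koltchinskii and Zhilova (2021) for smooth functionals concern regimes in which $\xi$ itself is estimable. Logarithmic rates for particular nonsmooth functionals were found by Lepski, Nemirovski and Spokoiny (1999) and by Cai and Low (2011). Our lower bound uses pairs of product priors, as they do, with oscillating perturbations of the kind used in deconvolution (Fan 1991). The link between Hermite degree and sensitivity to resampling is standard in the theory of noise sensitivity (Benjamini, Kalai and Schramm 1999; O'Donnell 2014, Chapter 11).

Section 2 gives two-sided bounds on the error of the shrunken bootstrap and deduces that regularity is necessary and sufficient for its consistency. Section 3 determines the best possible rate to within a factor $\log\log q$, and shows that shrinking the center improves the order of the error. The two longer proofs are in Section 4.

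## 2. Regularity and the Shrunken Bootstrap.

Throughout, $c>0$ is fixed, $B=B_q(c)$, and $Z=X-\xi$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $E^*$ is expectation over $W$ with $X$ held fixed.

**2.1. Definitions.** Our only standing assumption on $\delta$ is that, for a constant $M$ not depending on $q$,

$$(E_\xi L^2)^{1/2}\le M(1+|\xi|^2/q)\quad\text{for all }\xi\in R^q. \tag{2.1}$$

This assumption is not made in [B]. It holds whenever $|\delta(x)|$ is at most a constant multiple of $|x|+q^{1/2}$. It also holds for the James–Stein estimator when $q\ge5$.

The argument covers more than the risk. Let $\psi$ be a Borel function on $R\times R^q$ with

$$|\psi(0,x)|\le1,\qquad |\psi(s,x)-\psi(s',x)|\le|s-s'|, \tag{2.2}$$

and put

$$\theta(\xi)=E_\xi\psi(L,X),\qquad \hat\theta=E^*\psi(L^*,X^*). \tag{2.3}$$

The choice $\psi(s,x)=s$ gives the risk. Other functions of $s$ describe the distribution of the loss. Taking $\delta(x)=x$ and $\psi(s,x)=1_A(x)$ gives the power function of an arbitrary test.

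Define the modulus

$$\omega(t)=\sup\{|\theta(\xi)-\theta(\xi')|:\ \xi,\xi'\in B,\ |\xi-\xi'|\le tq^{1/2}\}. \tag{2.4}$$

Because $B$ is convex,

$$\omega(s)\le(1+s/t)\,\omega(t),\qquad s,t>0. \tag{2.5}$$

A sequence $\theta_q$ is *regular* if $\lim_{t\to0}\limsup_{q\to\infty}\omega_q(t)=0$. An estimator is regular if its risk is, which is the same as (1.2). By passing to subsequences along which $|\xi_q|^2/q$ converges, one sees that every estimator regular in the sense of [B] is regular in this sense.

**2.2. Consistency.** Let the shrinkage point range over the ball of half the radius, and write

$$\operatorname{err}(\epsilon)=\sup_{v\in B_q(c/4)}\ \sup_{\xi\in B}\ \{E_\xi(\hat\theta-\theta(\xi))^2\}^{1/2}. \tag{2.6}$$

Also put

$$\tau=\omega(q^{-1/2})+q^{-1/2},\qquad \kappa(\epsilon)=\frac{\epsilon}{3\log(1/\epsilon)}. \tag{2.7}$$

THEOREM 2.1. *Assume (2.1) and (2.2). There is a constant $C$, depending only on $c$ and $M$, such that whenever $q^{-1/2}\le\epsilon\le\min\{1/2,\,c^{1/2}/4\}$,*

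$$C^{-1}\omega(\epsilon)\ \le\ \operatorname{err}(\epsilon)\ \le\ C\{\omega(\epsilon)+\tau^{\kappa(\epsilon)}\}. \tag{2.8}$$

The proof is in Section 4. The term $\tau^{\kappa(\epsilon)}$ bounds the standard deviation of $\hat\theta$. It depends on the estimator only through the variation of $\theta$ over distances of order one. The proof also shows that $\|\psi(L^*,X^*)\|_2\le C$. Hence replacing $E^*$ by an average over $J$ draws adds at most $CJ^{-1/2}$ to the error.

COROLLARY 2.2. *Assume (2.1) and (2.2) for every $q$. Then $\theta_q$ is regular if and only if*

$$\lim_{\epsilon\to0}\ \limsup_{q\to\infty}\ \operatorname{err}_q(\epsilon)=0. \tag{2.9}$$

*If $\theta_q$ is regular, then $\tau_q\to0$ and the following hold.*

(a) *$\operatorname{err}_q(\epsilon_q)\to0$ for every sequence $\epsilon_q\to0$ with $\epsilon_q^2\log(1/\tau_q)\ge1$ eventually.*

(b) *There are centers $\tilde\xi_q(X)\in B$, depending on $\theta_q$, for which the ordinary parametric bootstrap is consistent:*

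$$\sup_{\xi\in B}E_\xi\{\theta_q(\tilde\xi_q)-\theta_q(\xi)\}^2\to0. \tag{2.10}$$

PROOF. Regularity gives $\tau_q\to0$, and then the upper bound in (2.8) gives (2.9). The lower bound gives the converse.

In (a), $\tau_q\ge q^{-1/2}$ implies that $\epsilon_q\ge q^{-1/2}$ eventually. Moreover, $\omega_q(\epsilon_q)\to0$ and

$$\kappa(\epsilon_q)\log(1/\tau_q)\ge\{3\epsilon_q\log(1/\epsilon_q)\}^{-1}\to\infty .$$

For (b), take $\hat\theta$ from (a) with $v=0$, and a sequence of points in $B$ whose $\theta_q$-values are dense in $\theta_q(B)$. Let $\tilde\xi_q$ be the first of these points that minimizes $|\theta_q(\cdot)-\hat\theta|$ to within $1/q$. Then $|\theta_q(\tilde\xi_q)-\theta_q(\xi)|\le2|\hat\theta-\theta_q(\xi)|+1/q$ for every $\xi\in B$. ∎

Part (b) shows that, under (2.1), a correct center exists for every regular estimator, equivariant or not. That center is calibrated from $\hat\theta$, so its interest is theoretical. The practical statement is (a).

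**2.3. What plug-in arguments cannot do.** In [B] one center serves all regular equivariant estimators. That feature is lost without equivariance. Nor does Corollary 2.2 hold for arbitrary regular functions of $\xi$.

PROPOSITION 2.3. (a) *For any sequence of centers $\tilde\xi_q(X)$, there are regular estimators satisfying (2.1) for which $R(\tilde\xi_q)$ is not uniformly consistent on $B$.*

(b) *There are functions $\theta_q$ on $B$ with $\omega_q(t)\le t$ that have no uniformly consistent estimator.*

PROOF. Theorem 3.4 of [B] states that the minimax value of the risk (1.1) over $B$ has limit inferior at least $c/(1+c)$. Apply it to the projection of $\tilde\xi_q$ onto $B$, whose loss is at most $4c$. We obtain points $\xi_q\in B$ under which $q^{-1}|\tilde\xi_q-\xi_q|^2$ does not tend to zero in probability. The constant estimator $\delta\equiv\xi_q$ is regular and satisfies (2.1). Its true risk at $\xi_q$ is zero, while its bootstrap risk is $q^{-1}|\tilde\xi_q-\xi_q|^2$. This proves (a).

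Part (b) uses the soft covering argument of information theory (Han and Verdú 1993). Let $p_y$ be the $N(y,I)$ density. Draw $J=\lceil e^{2cq}\rceil$ independent uniform points $y_j$ from $B$, and put $\bar p=Ep_{y_1}$. By Cauchy–Schwarz,

$$E\int\Big|J^{-1}\sum_jp_{y_j}-\bar p\Big|\le\Big\{J^{-1}E\int p_{y_1}^2/p_0\Big\}^{1/2}\le e^{-cq/2}. \tag{2.11}$$

Fix points for which the integral on the left is at most $e^{-cq/2}$, and let $\theta_q(\xi)=q^{-1/2}\min_j|\xi-y_j|$. This function vanishes under the uniform prior on the $y_j$. Under the uniform prior on $B$, comparison of volumes shows that it exceeds $c^{1/2}e^{-3c}$ with probability at least $1-Je^{-3cq}$, which tends to 1. By (2.11), no test can distinguish the two priors asymptotically. ∎

## 3. The Cost of Losing Equivariance.

In this section $\theta$ is the risk, $M\ge36$ is fixed, and $\ell=\log q$.

**3.1. A family of test cases.** Take $1\le n\le q-1$ and $0<\eta\le1/2$. Define $\lambda>0$ by $ne^{-\lambda^2}=\eta^2$, and let $e_q$ be the last coordinate vector. Consider the estimator

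$$\delta(x)=x+q^{1/2}\{1+S(x)\}e_q,\qquad S(x)=n^{-1/2}\sum_{i=1}^n\cos(\lambda x_i). \tag{3.1}$$

LEMMA 3.1. *The estimator (3.1) satisfies (2.1). Its risk is*

$$R(\xi)=1+\{1+m(\xi)\}^2+V(\xi),\qquad m(\xi)=\eta n^{-1}\sum_{i=1}^n\cos(\lambda\xi_i), \tag{3.2}$$

*where $m(\xi)=E_\xi S$, $V(\xi)=\operatorname{Var}_\xi S$, and $|V(\xi)-1/2|\le\eta^2/n$. Moreover,*

$$\omega(t)\le\min\{6\eta,\ 5\eta\lambda(q/n)^{1/2}t\}. \tag{3.3}$$

PROOF. The variable $S$ is independent of $Z_q$, and $E_\xi\cos(\lambda X_i)=e^{-\lambda^2/2}\cos(\lambda\xi_i)$. This gives (3.2), with

$$V(\xi)=\tfrac12(1-e^{-\lambda^2})\Big\{1-e^{-\lambda^2}n^{-1}\sum_{i=1}^n\cos(2\lambda\xi_i)\Big\}.$$

The bound on $V$ follows, and $|m|\le\eta$. The gradients of $m$ and $V$ both have length at most $\eta\lambda n^{-1/2}$. These facts give (3.3).

Finally, $S-m$ is a sum of independent centered terms bounded by $2n^{-1/2}$, with total variance at most 1. Its fourth moment is therefore at most 7, so $\|1+S\|_4\le4$. Since $L\le2|Z|^2/q+2(1+S)^2$, we get $\|L\|_2\le2\sqrt3+32<36$. ∎

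Stein's unbiased estimator of this risk is $1+(1+S)^2$. As $n\to\infty$, $S-m$ is asymptotically $N(0,1/2)$. Thus Stein's estimator is inconsistent, although $\delta$ is infinitely differentiable and, for suitable $n$ and $\eta$, regular.

**3.2. Rates.** The estimators (3.1) are hard for every method of risk estimation.

THEOREM 3.2. *There is a universal constant $\eta_0>0$, and there are constants $C$ and $q_0$ depending only on $c$, with the following property. If $q\ge q_0$ and $\ell^{-2}\le\eta\le\eta_0$, then some estimator of the form (3.1) has*

$$\omega(t)\le C\eta\min\Big\{1,\ \frac{t\,\ell}{\log(1/\eta)}\Big\} \tag{3.4}$$

*and*

$$\inf_{\hat R}\ \sup_{\xi\in B}\ P_\xi[\,|\hat R-R(\xi)|\ge\eta/4\,]\ge1/4, \tag{3.5}$$

*the infimum being over all, possibly randomized, estimators of the risk.*

The proof is in Section 4. For $0<\gamma\le1$ and $K>0$, let $\mathcal D_q(\gamma,K)$ consist of the estimators that satisfy (2.1) and have $\omega(t)\le Kt^\gamma$ for all $t$. The worst-case difficulty of risk estimation in this class is

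$$\mathcal E_q(\gamma,K)=\sup_{\delta\in\mathcal D_q(\gamma,K)}\ \inf_{\hat R}\ \sup_{\xi\in B}\ \{E_\xi(\hat R-R(\xi))^2\}^{1/2}. \tag{3.6}$$

The order of the operations allows $\hat R$ to be designed for the particular $\delta$.

THEOREM 3.3. (a) *Fix $\gamma\in(0,1]$ and $K>0$. There is a constant $C$, depending on $c,M,\gamma,K$, such that for all large $q$,*

$$C^{-1}\Big(\frac{\log\log q}{\log q}\Big)^{\gamma}\le\mathcal E_q(\gamma,K)\le C\Big(\frac{(\log\log q)^2}{\log q}\Big)^{\gamma}. \tag{3.7}$$

*The upper bound is achieved, for all $\gamma$ and $K$ at once, by the shrunken bootstrap with $v=0$ and $\epsilon=9(\log\log q)^2/\log q$.*

(b) *If $K_q=o(\log q/\log\log q)$, then $\mathcal E_q(1,K_q)\to0$. If $\mathcal E_q(1,K_q)\to0$, then $K_q=o(\log q)$.*

PROOF. For the upper bound in (a), when $q$ is large we have $\tau\le q^{-\gamma/3}$ and $\log(1/\epsilon)\le\log\ell$. Hence $\kappa(\epsilon)\ge3\log\ell/\ell$ and $\tau^{\kappa(\epsilon)}\le\ell^{-\gamma}$. Since $\omega(\epsilon)\le K\epsilon^\gamma$, Theorem 2.1 gives the bound.

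For the lower bound, apply Theorem 3.2 with $\eta=b(\log\ell/\ell)^\gamma$, where $0<b\le1$. For large $q$, $\log(1/\eta)\ge(\gamma/2)\log\ell$. Because $\min\{1,s\}\le s^\gamma$, (3.4) gives $\omega(t)\le Cb(2/\gamma)^\gamma t^\gamma$. For small $b$ the estimator therefore lies in $\mathcal D_q(\gamma,K)$. By (3.5), $\mathcal E_q\ge\eta/8$.

For the first claim in (b), choose $A_q\to\infty$ so slowly that $\epsilon=A_q\log\ell/\ell$ satisfies $(1+K_q)\epsilon\to0$. For large $q$, $\tau\le q^{-1/3}$ and $\tau^{\kappa(\epsilon)}\le e^{-A_q/9}$, so the upper bound in (2.8) tends to zero. For the second claim, suppose $K_q\ge b\ell$ along a subsequence, with $b>0$. Theorem 3.2, with $\eta$ a sufficiently small constant, then gives $\mathcal E_q(1,K_q)\ge\eta/8$ along that subsequence. ∎

Thus $\mathcal E_q(\gamma,K)=(\log q)^{-\gamma+o(1)}$. We have not closed the gap of $(\log\log q)^\gamma$ in (3.7), or the corresponding gap in (b). The stated $\epsilon$ is chosen for its order of magnitude and is not a numerical recommendation.

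Equivariance changes the rate from logarithmic to polynomial. Let $\hat\rho^2$ be $|X|^2-q$, truncated to $[0,cq]$. For $\xi\in B$,

$$E_\xi(\hat\rho-|\xi|)^2\le E_\xi\big|\hat\rho^2-|\xi|^2\big|\le\{(2+4c)q\}^{1/2}.$$

For an orthogonally equivariant member of $\mathcal D_q(\gamma,K)$, the bootstrap of [B] with a center of length $\hat\rho$ therefore has error $O(q^{-\gamma/4})$ uniformly on $B$.

**3.3. The role of shrinkage.** The coupled bootstrap adds noise of variance $\alpha$ to $X$ without shrinking it. In our normalization, and with infinitely many draws, it is

$$\hat R_{CB}=q^{-1}E^*\big\{|X-\alpha^{-1/2}W-\delta(X+\alpha^{1/2}W)|^2-|W|^2/\alpha\big\}-1. \tag{3.8}$$

Adding noise of variance $\alpha$ displaces the effective mean by about $(\alpha q)^{1/2}$. In (1.3), shrinkage compensates for nearly all of the added variance, and the displacement is only of order $\sigma^2q^{1/2}$. This difference affects the rate.

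PROPOSITION 3.4. *For all large $q$ there is a $\delta\in\mathcal D_q(1,1)$ such that, for every $\alpha>0$,*

$$\sup_{\xi\in B}\{E_\xi(\hat R_{CB}-R(\xi))^2\}^{1/2}\ge\frac1{15(\log q)^{1/2}}. \tag{3.9}$$

PROOF. In (3.1) take $n=q-1$ and $\eta=1/(15\ell^{1/2})$. For large $q$, $\lambda\le2\ell^{1/2}$, so $\delta\in\mathcal D_q(1,1)$ by (3.3). Expanding the square in (3.8) gives

$$\hat R_{CB}=1+\alpha+E^*\{1+S(X+\alpha^{1/2}W)\}^2.$$

Let $\xi^-$ have its first $n$ coordinates equal to $\pi/\lambda$ and its last equal to zero. It lies in $B$ for large $q$, and $S(\xi^-+x)=-S(x)$. Couple the experiments at $0$ and $\xi^-$ by using the same $Z$. The two values of $\hat R_{CB}$ then differ by $4aS(Z)$, where $a=e^{-\alpha\lambda^2/2}$. The two risks differ by $4\eta$. Hence the two root mean squared errors sum to at least $4\|aS(Z)-\eta\|_2$. Since $V(0)\ge1/4$,

$$\|aS(Z)-\eta\|_2^2=a^2V(0)+(1-a)^2\eta^2\ge\frac{\eta^2V(0)}{V(0)+\eta^2}\ge\frac{\eta^2}4 .$$

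One of the two errors is therefore at least $\eta$. ∎

By Jensen's inequality, (3.9) also holds for any finite number of draws.

## 4. Proofs.

PROOF OF THEOREM 2.1. Below, $C$ denotes constants depending only on $c$ and $M$. Write $\rho=1-\epsilon$, $\beta=\epsilon^4$ and $\kappa=\kappa(\epsilon)$.

*The lower bound.* Let $\xi,\xi'\in B$ with $|\xi-\xi'|\le\epsilon(cq)^{1/2}/2$. The point $v'=\rho(\xi-\xi')/\epsilon$ lies in $B_q(c/4)$, and $\rho\xi'+\epsilon v'=\rho\xi$. The estimator $\hat\theta$ is a fixed function of $\rho X+\epsilon v$. It therefore has the same distribution under mean $\xi$ and shrinkage point $0$ as under mean $\xi'$ and shrinkage point $v'$. Hence $|\theta(\xi)-\theta(\xi')|\le2\operatorname{err}(\epsilon)$. This says that $\omega(\epsilon c^{1/2}/2)\le2\operatorname{err}(\epsilon)$, and (2.5) gives the lower bound in (2.8).

For the upper bound, fix $\xi\in B$ and $v\in B_q(c/4)$. Put

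$$\mu=\rho\xi+\epsilon v,\qquad Y=\rho Z+\sigma W .$$

Then $X^*=\mu+Y$, and $Y$ is $N(0,(1+\beta)I)$.

*Step 1: a second representation of $X^*$.* Let $N$ be standard normal and independent of $(Z,W)$, and define

$$U=\frac{\beta^{1/2}}{1+\beta}Y+\frac{N}{(1+\beta)^{1/2}},\qquad Z'=Y-\beta^{1/2}U,\qquad \zeta=\mu+\beta^{1/2}U. \tag{4.1}$$

Computing covariances shows that $U$ and $Z'$ are independent standard normal vectors. Since $X^*=\zeta+Z'$, the conditional distribution of $X^*$ given $U$ is $N(\zeta,I)$. Write $g$ for $g(X^*)$, which is a function of $Y$, and let

$$L'=q^{-1}|\delta(X^*)-\zeta|^2=q^{-1}|g+Z'|^2 .$$

Then

$$E[\psi(L',X^*)\mid U]=\theta(\zeta). \tag{4.2}$$

By (2.1), $EL'^2\le M^2E(1+|\zeta|^2/q)^2\le C$. Consequently $E|g|^2\le Cq$.

*Step 2: reduction to a function of $Y$.* Define

$$L^0=1+q^{-1}\{|g|^2+2(1+\beta)^{-1}\langle g,Y\rangle\},\qquad F=\psi(L^0,\mu+Y).$$

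Both are functions of $Y$ alone, and

$$\begin{aligned}L'-L^0&=(q^{-1}|Z'|^2-1)+2q^{-1}\langle g,\ Z'-Y/(1+\beta)\rangle,\\ L^*-L^0&=2q^{-1}\langle g,\ W/\sigma-Y/(1+\beta)\rangle .\end{aligned} \tag{4.3}$$

The centered Gaussian vectors $Z'-Y/(1+\beta)$ and $W/\sigma-Y/(1+\beta)$ are each uncorrelated with $Y$, hence independent of it. Their covariance matrices are at most $I$ and $\sigma^{-2}I$, respectively, and $\sigma^2\ge\epsilon\ge q^{-1/2}$. Therefore

$$\|L'-L^0\|_2\le Cq^{-1/2},\qquad \|L^*-L^0\|_2\le C(q\epsilon)^{-1/2}\le Cq^{-1/4}.$$

By (2.2), (4.2) and the contraction property of conditional expectation,

$$\|F\|_2\le C,\qquad \|E[F\mid U]-\theta(\zeta)\|_2\le Cq^{-1/2},\qquad \|E[F\mid Z]-\hat\theta\|_2\le Cq^{-1/4}. \tag{4.4}$$

*Step 3: $E[F\mid U]$ is nearly constant.* Let $\Pi$ be the projection onto $B$, and put $H(u)=\theta(\Pi(\mu+\beta^{1/2}u))$. We have $|\mu|\le(1-\epsilon/2)(cq)^{1/2}$ and $\epsilon\le c^{1/2}/4$. It follows that $\zeta\in B$ whenever $|U|\le2q^{1/2}$. By Gaussian concentration, that event fails with probability at most $e^{-q/2}$. Also $|\theta(y)|\le1+M(1+|y|^2/q)$ for every $y$. Cauchy–Schwarz gives $\|\theta(\zeta)-H(U)\|_2\le Ce^{-q/8}$, so that

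$$\|E[F\mid U]-H(U)\|_2\le Cq^{-1/2}. \tag{4.5}$$

Write $\omega_0=\omega(q^{-1/2})$. Since $\Pi$ is a contraction and $\beta\le1$, (2.5) gives $|H(u)-H(u')|\le\omega_0(1+|u-u'|)$. The function

$$\tilde H(u)=\inf_{u'}\{H(u')+\omega_0|u-u'|\}$$

is $\omega_0$-Lipschitz and satisfies $H-\omega_0\le\tilde H\le H$. By the Gaussian Poincaré inequality, $\operatorname{Var}\tilde H(U)\le\omega_0^2$. Hence $\operatorname{Var}H(U)\le4\omega_0^2$, and (4.5) yields

$$\operatorname{Var}E[F\mid U]\le C\tau^2. \tag{4.6}$$

For the mean, note that $|\Pi\zeta-\xi|\le|\zeta-\xi|\le\epsilon|\xi-v|+\epsilon^2|U|$. By (2.5), $E|H(U)-\theta(\xi)|\le C\omega(\epsilon)$. Together with (4.5), this gives

$$|EF-\theta(\xi)|\le C\{\omega(\epsilon)+q^{-1/2}\}. \tag{4.7}$$

*Step 4: so is $E[F\mid Z]$.* Expand $F$ in Hermite polynomials of the standard normal vector $Y/(1+\beta)^{1/2}$. Let $w_k$ be the squared norm of the component of degree $k$, and put

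$$\Psi(r)=\sum_{k\ge1}w_kr^k,\qquad 0\le r\le1 .$$

We use Mehler's formula in the following form. If a standard normal vector is jointly normal with $Y/(1+\beta)^{1/2}$ and has cross-covariance $r^{1/2}I$ with it, then the conditional mean of $F$ given that vector has variance $\Psi(r)$. Thus

$$\operatorname{Var}E[F\mid U]=\Psi(r_0),\qquad \operatorname{Var}E[F\mid Z]=\Psi(r_1), \tag{4.8}$$

where $r_0=\beta/(1+\beta)$ and $r_1=\rho^2/(1+\beta)$.

Since $\epsilon\le1/2$, we have $r_0\ge\epsilon^5$ and $0<\kappa<1/2$. Hence

$$r_1\le e^{-2\epsilon}\le e^{-5\epsilon/3}=\epsilon^{5\kappa}\le r_0^{\kappa}.$$

Hölder's inequality, (4.4) and (4.6) now give

$$\Psi(r_1)\le\sum_{k\ge1}(w_kr_0^k)^{\kappa}w_k^{1-\kappa}\le\Psi(r_0)^{\kappa}\Psi(1)^{1-\kappa}\le C\tau^{2\kappa}. \tag{4.9}$$

Combining (4.4), (4.7), (4.8) and (4.9),

$$\|\hat\theta-\theta(\xi)\|_2\le C\{q^{-1/4}+\tau^\kappa+\omega(\epsilon)\}.$$

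Finally, $q^{-1/4}\le\tau^\kappa$, because $\tau\ge q^{-1/2}$ and $\kappa<1/2$. This proves the upper bound in (2.8). ∎

PROOF OF THEOREM 3.2. We construct two product priors that differ only at frequencies near $\lambda$. The noise hides the difference, but the risk (3.2) records it.

*Step 1: a band-limited density.* The function $h(z)=(z-\sin z)/z^3$ is entire. On the real line it is positive and lies between two constant multiples of $(1+y^2)^{-1}$. For $z=y+is$ with $|z|\ge1$,

$$|h(z)|\le\frac{|z|+e^{|s|}}{|z|^3}\le\frac{4e^{|s|}}{1+y^2},$$

and $h$ is bounded on the unit disk. Hence $\nu_1=h^2/\int_R h^2$ is a probability density with finite second moment $m_2$. For a universal constant $C_0$, the rescaled density $\nu(y)=\Delta\nu_1(\Delta y)$ satisfies, for every $\Delta>0$,

$$|\nu(y+is)|\le C_0e^{2\Delta|s|}\nu(y),\qquad y,s\in R. \tag{4.10}$$

Shifting the line of integration to $R+is$ and letting $s\to\infty$ shows that

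$$\int\nu(y)e^{ity}\,dy=0\quad\text{for }t>2\Delta. \tag{4.11}$$

*Step 2: choice of parameters.* Choose $\eta_0\le1/e$ so that $\exp(C_0^2\eta_0)-1\le1/64$. Given $\eta\in[\ell^{-2},\eta_0]$, set

$$\Delta=\frac{\log(1/\eta)}{8\ell^{1/2}},\qquad n=\Big\lfloor\frac{c\Delta^2q}{32m_2}\Big\rfloor,\qquad \lambda^2=\log(n/\eta^2). \tag{4.12}$$

Then $1/(8\ell^{1/2})\le\Delta\le\log\ell/(4\ell^{1/2})$. For $q$ large, uniformly in $\eta$,

$$256\le n\le q-1,\qquad q/n\le C\Delta^{-2},\qquad 2\Delta<\lambda\le2\ell^{1/2}.$$

Let $\delta$ be the estimator (3.1) with these parameters. Inequality (3.4) follows from (3.3). We also have

$$4\Delta\lambda\le\log(1/\eta). \tag{4.13}$$

*Step 3: the priors separate the risk.* By (4.11), the functions $\nu_\pm(y)=\nu(y)(1\pm\cos\lambda y)$ are probability densities, and

$$\int\cos(\lambda y)\,\nu_\pm(y)\,dy=\pm1/2 .$$

Under the prior $Q_\pm$, let $\xi_1,\dots,\xi_n$ be independent with density $\nu_\pm$, and let the other coordinates be zero. Since $\nu_\pm\le2\nu$, we have $E|\xi|^2\le2nm_2/\Delta^2\le cq/16$. By the inequalities of Markov and Chebyshev, the set

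$$G_\pm=\{\xi\in B:\ \pm m(\xi)\ge\eta/4\}$$

has $Q_\pm$-probability at least $1-1/16-16/n\ge7/8$. By Lemma 3.1,

$$\inf_{G_+}R-\sup_{G_-}R\ \ge\ (1+\eta/4)^2-(1-\eta/4)^2-2\eta^2/n\ \ge\ \eta/2. \tag{4.14}$$

*Step 4: the priors are indistinguishable.* Let $\varphi$ be the standard normal density and $p=\varphi*\nu$. Under $Q_\pm$, each of $X_1,\dots,X_n$ has density $p\pm r$, where $r(x)$ is the real part of

$$\int\varphi(y-x)\nu(y)e^{i\lambda y}\,dy=e^{i\lambda x-\lambda^2/2}\int\varphi(y-x)\nu(y+i\lambda)\,dy. \tag{4.15}$$

The identity comes from shifting the line of integration to $R+i\lambda$, which (4.10) justifies. Using (4.10) again, $|r|\le C_0e^{-\lambda^2/2+2\Delta\lambda}p$. By (4.13),

$$n\int r^2/p\ \le\ C_0^2\,ne^{-\lambda^2}e^{4\Delta\lambda}\ \le\ C_0^2\eta .$$

The chi-squared divergence of $(p\pm r)^{\otimes n}$ from $p^{\otimes n}$ is therefore at most $\exp(C_0^2\eta)-1\le1/64$. Each of the two product distributions is within $1/16$ of $p^{\otimes n}$ in total variation. The remaining coordinates of $X$ have the same distribution under both priors. So the two marginal distributions of $X$ are within $1/8$ of each other.

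*Step 5: conclusion.* Given $\hat R$, test $Q_+$ against $Q_-$ by comparing $\hat R$ with the midpoint of the gap in (4.14). The two error probabilities sum to at least $7/8$, so one of them is at least $7/16$. Under the corresponding prior, the test errs and $\xi\in G_\pm$ with probability at least $7/16-1/8>1/4$. On that event, $\xi\in B$ and $|\hat R-R(\xi)|\ge\eta/4$. This proves (3.5). ∎

## REFERENCES

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

BENJAMINI, I., KALAI, G. and SCHRAMM, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* **90** 5–43.

BERAN, R. [B]. Stein estimation in high dimensions and the bootstrap. Manuscript, Univ. California, Berkeley.

BERAN, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

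BREIMAN, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87** 738–754.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

EFRON, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* **99** 619–632.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

HAN, T. S. and VERDÚ, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

KOLTCHINSKII, V. and ZHILOVA, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57** 351–386.

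LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

O'DONNELL, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press.

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TIAN, X. (2020). Prediction error after model search. *Ann. Statist.* **48** 763–784.

YE, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93** 120–131.

ZHAO, Q. and CANDÈS, E. J. (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.
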